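\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Terms}{\mathcal{T}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\Core}{\mathsf{RecombineCore}}
\newcommand{\Main}{\mathsf{RecombineMC}}

\title{On Separating Input Size from Accuracy in\\
Approximate Counting for Automata and Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the words of length $n$ accepted by a nondeterministic automaton, or
generated by a context-free grammar, generalizes DNF counting. Both problems
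have fully polynomial randomized approximation schemes, whose known running
times multiply $\eps^{-2}$ by a polynomial in the input size $s$. We show that
these two costs can be separated. For automata, and more generally for
weighted structured DNNF circuits, we compute a $(1+\eps)$-approximation with
constant success probability in time
$s^{O(1)}+n^2\eps^{-2}\log^{O(1)}(2/\eps)$. This covers weighted DNF formulas
and the volume of a union of boxes in dimension $n$. For arbitrary
context-free grammars, the same bound holds with a larger fixed power of $n$.
For structured circuits we also obtain time $s^{O(1)}\eps^{-2+c/\log s}$, with
$c>0$ an absolute constant. The polynomials in $s$ have high degree, so these
are high-accuracy results. The first two bounds help when $\eps$ is below a
fixed inverse power of $s$, and the third falls below $\eps^{-2}$ when
$\log(1/\eps)$ exceeds a constant times $\log^2 s$. Our main tool is a signed
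estimator that recombines a small number of sampled partial words and is as
accurate as a much larger number of independent samples.
\end{abstract}

\section{Introduction}

Many tasks in probabilistic inference and query evaluation come down to
counting the solutions of a succinctly described set of constraints. The basic
example with an efficient approximation algorithm is \#DNF. Karp, Luby and
Madras~\cite{KLM} gave a fully polynomial randomized approximation scheme
(FPRAS) that handles $m$ cubes over $n$ variables in time
$O(mn\eps^{-2}\log(1/\delta))$. Far more expressive descriptions are now known
to admit an FPRAS, among them nondeterministic automata~\cite{ACJR1},
structured DNNF circuits~\cite{ACJR2} and context-free grammars~\cite{MC1}.

These schemes use at least order $\eps^{-2}$ samples, and they pay a polynomial
in the size of the input for each one. The description can be much larger than
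a single solution, so this is far more than the cost of writing the samples
down. For a union of $m$ sets accessed through size, sampling and membership
queries, the product $m/\eps^2$ is unavoidable~\cite{BLNRW}.

Hashing produces correlated samples, and correlated samples can share work.
Meel, Shrotri and Vardi~\cite{MSV} used such sharing to step quickly through a
hash cell, and obtained a hashing-based DNF counter that matches the
Karp--Luby--Madras bound up to logarithmic factors. They asked how powerful the
hashing framework is, and proposed extending it to other classes of
constraints. We study a strong form of their question: \emph{can the samples
share so much work that the coefficient of $\eps^{-2}$ no longer depends on
the size of the formula, automaton or grammar?}

We show that they can. Let $s$ be the input size and $n$ the length of a
solution. We obtain the following running times, each to be multiplied by
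$\log(2/\delta)$.
\begin{itemize}
\item $s^{O(1)}+n^2\eps^{-2}\log^{O(1)}(2/\eps)$ for weighted structured
circuits, which include automata, DNF formulas and unions of boxes
(Theorem~\ref{thm:time}).
\item $s^{O(1)}+n^{O(1)}\eps^{-2}\log^{O(1)}(2/\eps)$ for all context-free
grammars, however ambiguous (Theorem~\ref{thm:time}).
\item $s^{O(1)}\eps^{-2+c/\log s}$ for weighted structured circuits
(Theorem~\ref{thm:sub}). When $\log(1/\eps)\ge C\log^2 s$ for a suitable
constant $C$, this is fewer steps than Monte Carlo estimation takes samples.
\end{itemize}
All exponents written $O(1)$ are absolute constants. The powers of $s$, and
the power of $n$ for grammars, are large. The results improve on earlier bounds
only for small $\eps$, and we make no claim of practical efficiency.

The algorithm has three components. (i) \emph{Signed Recombination} builds
complete words from short lists of partial words, with signs that cancel the
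error caused by reusing them. (ii) \emph{Product Hashing} reduces these
combinations to about $\eps^{-2}$ accepted words, using only cells that are
Cartesian products. (iii) \emph{Batched Cell-Counting} processes such a cell in
time nearly proportional to the number of accepted words in it.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:rel} reviews
earlier work. Section~\ref{sec:body} describes the algorithm,
Section~\ref{sec:ana} states its guarantees, and Section~\ref{sec:conc} lists
open questions. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Circuits and Counting}

Each position $i\in[n]$ has an explicitly listed alphabet $\Sigma_i$. Each
letter has a positive integer weight, written in binary. A \emph{word on}
$J\subseteq[n]$ chooses a letter for every position of $J$. Its weight
$\omega(u)$ is the product of the weights of its letters, and the weight of a
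set of words is the sum of their weights.

An \emph{interval circuit} is a set of gates, each with an interval of $[n]$ as
its \emph{scope}. A gate with scope $\{i\}$ lists a subset of $\Sigma_i$. A
gate $g$ with a longer scope lists rules $g\to g'g''$, where the scopes of $g'$
and $g''$ split that of $g$ into a left and a right part. One gate with scope
$[n]$ is the output. A \emph{derivation} of a word $x$ is a binary tree of
gates rooted at the output, in which every inner node applies a rule and the
leaf at position $i$ lists $x_i$. Let $d(x)$ be the number of derivations of
$x$, and let
\[
L=\{x : d(x)>0\},\qquad Z=\omega(L).
\]
Given $\eps,\delta\in(0,1)$, we want an estimate that lies in
$[Z/(1+\eps),(1+\eps)Z]$ with probability at least $1-\delta$. We write $s$ for
the bit length of the input, so that $d(x)\le s^n$. The cases $n=1$ and $Z=0$
are easily detected and solved, and we exclude them.

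A \emph{shape} is a full binary tree of intervals with root $[n]$ and singleton
leaves, in which each inner node is split into its two children. The scopes in
a derivation form a shape. A circuit is \emph{structured} if it comes with one
shape that contains all its scopes. Up to a standard polynomial-time
normalization, these are the structured DNNF circuits~\cite{PD}. The following
translations take polynomial time and preserve $n$.
\begin{itemize}
\item A context-free grammar in Chomsky normal form, with $n$ given in unary,
yields an interval circuit with one gate for each nonterminal and interval.
\item An automaton yields a structured circuit. For each state and each $i$,
one gate with scope $[i,n]$ derives the words accepted from that state. All
other scopes are singletons.
\item A union of sets $S_1\times\dots\times S_n$ is accepted by an automaton
with one chain of states per set. This covers DNF formulas, with rational
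variable probabilities scaled to integer weights. It also covers boxes with
rational corners: the letters are the segments between consecutive coordinates
on an axis, weighted by scaled length.
\end{itemize}

We use a randomized RAM with $O(\log(s/\eps))$-bit words. Logarithms are
binary. The notation $\Ot$ hides powers of $\log(s/\eps)$, or of the logarithms
of the dimensions in statements about matrices and lists of sets.

\subsection*{Fragments}

A \emph{family} $\F$ is a set of intervals that contains $[n]$ and in which any
two members are nested or disjoint. Each $I\in\F$ defines a \emph{fragment}
$P=(I;I_1,\dots,I_h)$. Its \emph{holes} $I_1,\dots,I_h$ are the maximal members
of $\F$ properly contained in $I$. Its \emph{positions} are
$J(P)=I\setminus\bigcup_j I_j$, possibly none. We also write $P\in\F$ for a
fragment of $\F$, and $x_P$ for the restriction of $x$ to $J(P)$. If $\F$ is
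contained in a shape, then cutting the edge above each non-root member of $\F$
leaves one connected component for each fragment.

A \emph{labeling} $\lambda$ assigns to each interval of $\F$ a gate with that
scope, and assigns the output to $[n]$. Let $d_{P,\lambda}(u)$ count the
partial derivations of $u$ that start at $\lambda(I)$ and stop at
$\lambda(I_1),\dots,\lambda(I_h)$. Let
$L_{P,\lambda}=\{u:d_{P,\lambda}(u)>0\}$. Both depend only on the labels of the
intervals of $P$, and $d_{P,\lambda}(u)$ is computable in polynomial time by
dynamic programming. If $d_\F(x)$ counts the derivations of $x$ whose shape
contains $\F$, then
\begin{equation}\label{eq:factor}
d_\F(x)=\sum_\lambda\prod_{P\in\F}d_{P,\lambda}(x_P),
\qquad
\prod_{P\in\F}\omega(L_{P,\lambda})\le Z\quad\text{for every }\lambda .
\end{equation}
The inequality holds because the Cartesian product of the sets $L_{P,\lambda}$
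is contained in $L$. Finally, with $\lambda$ ranging over the labelings of the
intervals of $P$, put
\[
L_P=\bigcup_\lambda L_{P,\lambda},\qquad
z_P(u)=\min\{\omega(L_{P,\lambda}):u\in L_{P,\lambda}\},\qquad
\varphi_\F(x)=\frac{d_\F(x)}{d(x)},
\]
where $\varphi_\F=0$ outside $L$. If the circuit is structured and its shape
contains $\F$, then $\varphi_\F$ is the indicator of $L$.

\subsection*{Two Known Algorithms}

\begin{fact}[Meel and de Colnet~\cite{MC1}]\label{fact:fpras}
Given a context-free grammar and a length in unary, the number of words of that
length generated by the grammar can be approximated within a factor $1+\eps$,
with probability $1-\delta$, in time polynomial in the input size, $1/\eps$ and
$\log(1/\delta)$.
\end{fact}

\begin{fact}[Coppersmith~\cite{Cop}; see also~\cite{Wil}]\label{fact:mm}
The integer product of a $W\times m$ and an $m\times W$ zero-one matrix, with
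$m\le W^{0.1}$, can be computed in time $\Ot(W^2)$.
\end{fact}

We use Fact~\ref{fact:fpras} only with tolerance $1/n$.

\section{Related Work}\label{sec:rel}

For \#DNF, Burkhardt, Harris and Schmitt~\cite{BHS} obtain time
$O(mw\eps^{-2}\log(1/\delta))$, where $w$ is the average width of a cube. For
automata with $m$ states, Meel and de Colnet~\cite{MC2} obtain
$O(n^2m^3\log(nm)\eps^{-2}\log(1/\delta))$. For grammars of size $g$, Sun and
Meel~\cite{SM} obtain $O(g^2n^5\eps^{-2}\log(1/\delta))$. In each bound the
size of the description multiplies $\eps^{-2}$.

The closest earlier result is that of Bringmann, Larsen, Nusser, Rotenberg and
Wang~\cite{BLNRW}. They approximate the volume of a union of $m$ boxes in
constant dimension $n$ in time $O((m+\eps^{-2})\log^{2n+1}m)$. Their dependence
on $m$ is much better than ours. Their method relies on geometric range
searching, and its cost grows exponentially with $n$.

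\subsection{Reusing Partial Samples}

Suppose we want the mean of a bounded function $F(u,v)$ of two independent
arguments. Sampling $Q$ values of each argument gives $Q^2$ pairs, and
averaging over all pairs gives a product-form estimator~\cite{KCJ}. For an
automaton, $u$ is a prefix and $v$ a suffix, and one thin matrix product tests
all the pairs at once. However, the variance is in general of order $1/Q$ and
not $1/Q^2$, because the part of $F$ that depends on $u$ alone is seen at only
$Q$ points. Our task is to cancel such low-order errors.

Estimators whose error is a product of two errors are called doubly robust in
statistics~\cite{BR,KU}. A similar telescoping underlies error reduction for
weighted pseudorandom generators~\cite{CDRST,PV}. Our identity is a version of
this idea for trees, with the vertex and edge signs of the Bethe formula.
Product Hashing applies Smolyak's combination formula~\cite{Smo}, as used in
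multi-index Monte Carlo~\cite{HNT}, to the nested cells of
$\mathsf{ApproxMC2}$~\cite{CMV}. From~\cite{MSV} we take the idea of hashing an
auxiliary space in place of the space of assignments.
Lemma~\ref{lem:sampler} uses the reduction from sampling to counting
of~\cite{JVV}. Lemma~\ref{lem:sparse} adapts the output densification of
Abboud, Bringmann, Fischer and K\"unnemann~\cite{ABFK}, and Lemma~\ref{lem:ov}
is due to Chan and Williams~\cite{CW}. We prove these three lemmas in the forms
we need.

\section{An Efficient High-Accuracy Counter}\label{sec:body}

The algorithm uses three constants. We take $(k,r,f)=(1,2,4)$ for structured
circuits and $(k,r,f)=(3,8,40)$ in general. In both cases $r=2^k$.

\subsection{Signed Recombination}\label{sec:rec}

Consider first an automaton and one accepted word. Suppose its prefix of length
$t$ receives a random weight $\alpha_t$ and the remaining suffix a random
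weight $\beta_t$. All weights have mean $1$, and $\alpha_0=\beta_n=1$. Give the
word the weight
\[
\sum_{t=1}^{n}\alpha_{t-1}\beta_t-\sum_{t=1}^{n-1}\alpha_t\beta_t .
\]
In the first sum the letter at position $t$ is enumerated exhaustively. When we
expand this expression around $1$, the constant term is $1$ and all linear
terms cancel. What remains consists of products of a prefix error and a suffix
error. The next lemma extends this cancellation to every shape and to higher
order.

\begin{lemma}\label{lem:identity}
In time $n^{O(1)}$ one can compute a list $\Terms$ of \emph{terms}
$(\sigma,\F)$, with $\sigma=\pm1$ and $|\F|\le f$, that has the following
property. Take one indeterminate $\xi_P$ per fragment, and set $\xi_P=0$ when
$|J(P)|\le1$. Then for every shape $T$,
\[
\sum_{(\sigma,\F)\in\Terms,\ \F\subseteq T}\sigma\prod_{P\in\F}(1+\xi_P)
=1+(\text{monomials of degree at least }r).
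\]
For $k=1$, fewer than $4n$ terms satisfy $\F\subseteq T$. In each of them at
most three fragments have positions, and each of these position sets is a
non-root node of $T$ or the complement of one.
\end{lemma}

For a structured circuit we keep only the terms whose families are contained in
its shape. Let $\tau$ be the number of terms kept, and let $\kappa=8s^f$.

\begin{lemma}\label{lem:sampler}
There is an $s^{O(1)}$-time setup procedure that, with probability at least
$0.99$, produces a number $\tilde Z\in[Z/2,2Z]$ and, for every fragment $P$ of
a term with $L_P\ne\emptyset$, a distribution $\nu_P$ on $L_P$ such that
\[
\omega(u)/\nu_P(u)\le\kappa\,z_P(u)\qquad\text{for all }u\in L_P .
\]
Drawing from $\nu_P$ and evaluating $\nu_P(u)$ exactly take expected time
$s^{O(1)}$.
\end{lemma}

Set
\[
Q=\Big\lceil\kappa\,\big(40\,\tau\,2^f s^{f/2}/\eps\big)^{2/r}\Big\rceil
=s^{O(1)}\eps^{-2/r}.
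\]
Each fragment $P$ gets one list, \emph{shared by all terms in which it occurs}.
If $|J(P)|\le1$ or $L_P=\emptyset$, the list is \emph{exact}: it contains each
$u\in L_P$ once, with mass $\omega(u)$. Otherwise it is \emph{sampled}: it
consists of $Q$ independent draws $u$ from $\nu_P$, each with mass
$\omega(u)/(Q\nu_P(u))$. Repeated draws count as different elements, and
different lists are independent. Every list has at most $Q$ elements.

An \emph{entry} $e$ of a term is a tuple with one element from each of the
term's lists. It spells a word on $[n]$, and it is \emph{accepted} if that word
lies in $L$. Its mass is the product of the masses of its elements. Define
\[
S_\F=\sum_e\mass(e)\,\varphi_\F(e),\qquad
Z_1=\sum_{(\sigma,\F)\in\Terms}\sigma S_\F .
\]
We will see that $Z_1$ is a good estimate of $Z$. It has too many entries to
evaluate directly.

\subsection{Product Hashing}\label{sec:hash}

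Put
\[
K_*=f\lceil\log Q\rceil,\qquad
\theta=\frac{\eps^2\tilde Z}{3200\,\tau K_*^{\,f}} .
\]
We want to keep an entry with probability about $\mass(e)/\theta$. A hash of
the whole entry would destroy the product structure, so we hash each list
separately.

Fix a term with $t\le f$ lists. Divide each list into classes according to the
value of $2^{\lceil\log\mass\rceil}$. A \emph{block} $B$ is a product of one
class from each list. Let $M$ be the product of its $t$ class values, so that
all its entries have mass between $M/2^f$ and $M$. Discard $B$ if
$M|B|>2(2\kappa)^f\tilde Z$. Otherwise let $K$ be the least nonnegative integer
such that
\[
2^KM\ge\theta\quad\text{or}\quad 2^K\ge|B| .
\]
Then $K\le K_*$.

For each list, independently and afresh for each term, draw a random affine map
over $\mathbb F_2$ from the indices of its elements to $\{0,1\}^{K_*+f}$. The
hash values within a list are uniform and pairwise independent. For a vector
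$\ell=(\ell_1,\dots,\ell_t)$ of nonnegative integers, let
$|\ell|=\sum_j\ell_j$. The \emph{cell} $Y_{B,\ell}$ consists of the entries of
$B$ whose $j$th element has a hash value beginning with $\ell_j$ zeros, for
every $j$. Thus a cell is a product of sublists.

Define integers $b_{B,\ell}$ by the identity of formal power series
\begin{equation}\label{eq:smolyak}
\sum_\ell b_{B,\ell}\,y^\ell
=1-\prod_{j=1}^t(1-y_j)\sum_{|\ell|<K}y^\ell
=\prod_{j=1}^t(1-y_j)\sum_{|\ell|\ge K}y^\ell .
\end{equation}
The two forms show that $b_{B,\ell}=0$ unless $K\le|\ell|<K+t$, and that
$|b_{B,\ell}|\le2^f$. We use only the cells with $b_{B,\ell}\ne0$, of which
there are at most $(K_*+f)^f$ per block. The hashed estimate is
\begin{equation}\label{eq:Z2}
Z_2=\sum_{(\sigma,\F)\in\Terms}\sigma\sum_{B,\ell}b_{B,\ell}\,2^{|\ell|}
\sum_{e\in Y_{B,\ell}}\mass(e)\,\varphi_\F(e).
\end{equation}

\subsection{Batched Cell-Counting}

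A cell may have $s^{O(1)}$ times more entries than accepted entries, so we
cannot afford even to scan it. We use an output-sensitive thin matrix product.

\begin{lemma}\label{lem:sparse}
Let $U$ and $V$ be $a\times m$ and $m\times b$ matrices of nonnegative
$\beta$-bit integers, and suppose $UV$ has $N$ nonzero entries. These entries
and their values can be listed, without error, in expected time
$\Ot\big(\beta^{O(1)}(N+m^{11}(a+b))\big)$.
\end{lemma}

In a structured circuit, acceptance on a cell is given by a single product of
this kind. For a grammar, the derivations of a word may cut across the
fragments used to sample it. The sampling family and a derivation can be drawn
on opposite sides of the line of positions, so their interaction is planar.
Among any five fragments, two then interact only through a bounded number of
gates, and this again gives a thin product.

\begin{lemma}\label{lem:cell}
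Let $Y$ be a cell with $A(Y)$ accepted entries. These entries can be listed,
with their values of $\varphi_\F$, in expected time
\begin{enumerate}
\item $\Ot\big(A(Y)+s^{O(1)}(|Y|^{2/3}+Q)\big)$ for structured circuits;
\item $\Ot\big(n^{O(1)}A(Y)+s^{O(1)}(|Y|^{39/40}Q^{1/10}+Q^4)\big)$ for
arbitrary interval circuits.
\end{enumerate}
\end{lemma}

\subsection{The Full Algorithm}

Algorithm~\ref{alg:core} computes one estimate. The full algorithm $\Main$
runs it $O(\log(2/\delta))$ times independently and returns the median. A run
returns $0$ if it meets an undefined operation, or if it exceeds $100$ times
the bound on its expected time proved below.

\begin{algorithm}[h]
\caption{$\Core$}\label{alg:core}
\begin{algorithmic}[1]
\State Compute the terms $\Terms$ of Lemma~\ref{lem:identity}.
\State Run the setup of Lemma~\ref{lem:sampler}.
\State Build one list for each fragment that occurs in a term.
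\For{each term $(\sigma,\F)$}
  \State Form the blocks and draw one hash function per list.
  \For{each retained block $B$ and each $\ell$ with $b_{B,\ell}\ne0$}
    \State List the accepted entries of $Y_{B,\ell}$ by Lemma~\ref{lem:cell}.
    \State Add their contributions to the sum~\eqref{eq:Z2}, using
           $O(\log(s/\eps))$-bit floating point.
  \EndFor
\EndFor
\State \Return the sum.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:ana}

In the next two lemmas, expectations are conditioned on a successful setup.

\begin{lemma}\label{lem:var1}
$\E[(Z_1-Z)^2]\le(\eps Z/40)^2$.
\end{lemma}

\begin{lemma}\label{lem:var2}
\leavevmode
\begin{enumerate}
\item $\E[(Z_2-Z_1)^2]\le(\eps Z/40)^2$.
\item There are $\Ot(s^{O(1)})$ cells. Given the lists, each has expected size
$\Ot(s^{O(1)}\eps^{-2})$.
\item $\E\big[\sum_Y A(Y)\big]=\Ot(\tau^2\eps^{-2}+s^{O(1)})$, where the sum is
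over all cells.
\end{enumerate}
\end{lemma}

In part 3, the coefficient of $\eps^{-2}$ involves only the number of terms,
which is bounded in terms of $n$ alone. This leads to our main results.

\begin{theorem}\label{thm:correct}
On every interval circuit, $\Main$ returns a value in
$[Z/(1+\eps),(1+\eps)Z]$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:time}
On structured circuits, $\Main$ runs in time
\[
\big(s^{O(1)}+n^{2}\eps^{-2}\log^{O(1)}(2/\eps)\big)\log(2/\delta).
\]
On arbitrary interval circuits, and hence on context-free grammars, it runs in
time
\[
\big(s^{O(1)}+n^{O(1)}\eps^{-2}\log^{O(1)}(2/\eps)\big)\log(2/\delta).
\]
\end{theorem}

For a structured circuit we need only the total mass of the accepted entries of
a cell. This can be found without listing them.

\begin{lemma}[Chan and Williams~\cite{CW}]\label{lem:ov}
There is a constant $c_0\in(0,1)$ with the following property. Given two lists
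of at most $W$ subsets of $[m]$, where $m\ge2$, the number of disjoint pairs
with one set from each list can be computed in time
$\Ot(m^{O(1)}W^{2-c_0/\log m})$.
\end{lemma}

\begin{theorem}\label{thm:sub}
There is an absolute constant $c>0$ such that weighted counting for structured
circuits has an FPRAS with running time
$s^{O(1)}\eps^{-2+c/\log s}\log(2/\delta)$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

For automata, structured circuits and context-free grammars, the size of the
description need not multiply the $\eps^{-2}$ cost of approximate counting.
Signed combinations of product cells give the accuracy of independent samples,
and their product structure lets the samples share the work of parsing.

Three questions remain. The first is whether the additive polynomial can be
made small enough to help at moderate accuracy. The second is whether the
separation holds for unstructured DNNF circuits, where our planarity argument
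is unavailable. The third is whether a constant can be saved in the exponent of
$1/\eps$. By the proof of Theorem~\ref{thm:sub}, counting disjoint pairs in
time $m^{O(1)}W^{2-\gamma}$, for some $\gamma\in(0,1)$, would give time
$\Ot(s^{O(1)}\eps^{-2+\gamma/3})$ for structured circuits.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Fix a shape $T$. A connected set $P$ of nodes determines a fragment, whose
interval is the top node of $P$ and whose holes are the nodes outside $P$ with
a parent in $P$. Define $\Phi_0(P)=1+\xi_P$ and
\[
\Phi_{j+1}(P)=\sum_{v\in P}\ \prod_{C\text{ component of }P-v}\Phi_j(C)
\ -\sum_{e\text{ edge of }P}\ \prod_{C\text{ component of }P-e}\Phi_j(C).
\]
We claim that every monomial of $\Phi_j(P)-1$ has degree at least $2^j$. This
is clear for $j=0$. For the inductive step, write $\Phi_j(C)=1+\rho_C$ and
ignore monomials of degree at least $2^{j+1}$. Every product of two or more
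$\rho$'s then disappears. The constant term is the number of vertices of $P$
minus its number of edges, which is $1$. The pairs $(v,C)$ in the first sum
correspond bijectively to the pairs $(e,C)$ in the second, where $e$ is the
edge joining $v$ to $C$. So the terms linear in the $\rho_C$ cancel, and the
claim follows.

Expand $\Phi_k(T)$ into signed products of factors $1+\xi_P$. Regard each
deleted vertex as a component of its own. It has at most one position, so its
factor is $1$. Each product then runs over the components left by cutting some
edges of $T$, that is, over the fragments of a family $\F\subseteq T$. The
number of components is at most $f_k$, where $f_0=1$ and $f_{j+1}=1+3f_j$. This
gives $f_1=4$ and $f_3=40$.

It remains to find one list that serves every shape. A product is specified by
a sequence of at most $1+3+9$ choices. Name a chosen edge by its lower
endpoint, and a chosen vertex by itself and its children. The sign depends only
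on this sequence, and $\F$ consists of $[n]$ and the named intervals.

Suppose a sequence is legal for one shape, and another shape contains its
family. Then it is legal for the second shape too, for two reasons. A node lies
in the component $(I;I_1,\dots,I_h)$ exactly when it is contained in $I$ and in
no hole. Also, two nodes that partition a third must be its children. Hence a
sequence that is legal for some shape is legal for $T$ if and only if
$\F\subseteq T$. Let $\Terms$ have one term for each such sequence. There are
$n^{O(1)}$ candidate sequences, and each is tested by extending its family to
an arbitrary shape.

For $k=1$, the terms with $\F\subseteq T$ correspond to the $2n-1$ vertices and
$2n-2$ edges of $T$. They have the stated form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Fact~\ref{fact:fpras} applies to weighted interval circuits. Treat the gates as
nonterminals. At each position, replace the letters by disjoint ranges of
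binary numbers of a common length, with $\omega(a)$ numbers in the range for
$a$. Each range has a grammar of polynomial size, and the resulting grammar
generates exactly $Z$ words. In particular we can compute $\tilde Z$.

Each $L_{P,\lambda}$ is also described by an interval circuit. Collapse each
hole to one position with a single dummy letter of weight $1$, listed only by
the gate that $\lambda$ assigns to that hole. Delete the gates whose scope
meets a hole without containing it, and use the label of the top interval as
the output. Restricting to the words with a given prefix only removes letters
from leaf gates.

Let $w(y)$ be the total weight of the words of $L_{P,\lambda}$ with prefix $y$.
There are at most $2^{s^{O(1)}}$ triples $(P,\lambda,y)$. Run the approximation
scheme with tolerance $1/n$ and with failure probability small enough for a
union bound over all of them. The setup draws one string of $s^{O(1)}$ random
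bits for this scheme and fixes it. With probability at least $0.99$, the number
$\tilde Z$ is as stated and the resulting deterministic function $\tilde w$ is
within a factor $1+1/n$ of $w$ on every triple.

For nonempty $L_{P,\lambda}$, generate a word letter by letter, extending $y$
by $a$ with probability $\tilde w(ya)/\sum_{a'}\tilde w(ya')$. Each of these
probabilities is at least $(1+1/n)^{-2}w(ya)/w(y)$. So only words of
$L_{P,\lambda}$ are generated, and each such word $u$ has probability at least
$\omega(u)/(8\,\omega(L_{P,\lambda}))$. This probability is an explicitly
computable rational number. Let $\nu_P$ be the uniform mixture of these
distributions over the at most $s^f$ labelings with $L_{P,\lambda}\ne\emptyset$.
The labeling that attains $z_P(u)$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Pad $b$ to a power of two. For $0\le j\le\log b$, form $V_j$ by summing the
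columns of $V$ in $2^j$ consecutive groups of equal size. We compute the
nonzero entries of $UV_j$ for increasing $j$, treating $j=0$ directly. By
nonnegativity, each $UV_j$ has at most $N$ nonzero entries, and each nonzero
entry of $UV_{j+1}$ is one of the two summands of a nonzero entry of $UV_j$. So
for each row $i$ we know a set $C_i$ of candidate columns that contains the
row's support, and $\sum_i|C_i|\le2N$.

Group the rows that have candidates by the power of two $D$ with
$D/2<|C_i|\le D$. Suppose a group has $a'$ rows. If $D<m^{10}$ or $a'<m^{10}$,
evaluate its candidates directly, with $O(m^{11}(a+b))$ arithmetic operations.

Otherwise, send the columns of $V_{j+1}$ independently to $2D$ random buckets
and sum the columns in each bucket. Multiply the $a'$ rows of $U$ by the
resulting $m\times2D$ matrix. After splitting the integers into bits and the
output into $m^{10}\times m^{10}$ tiles, Fact~\ref{fact:mm} does this in time
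$\Ot(\beta^{O(1)}a'D)$. With probability at least $1/2$, a given candidate
shares its bucket with no other candidate of its row. We can recognize this
event, and when it occurs the entry computed for the bucket is the candidate's
value. Repeat until every candidate has been resolved, which takes
$O(\log(2ab))$ rounds in expectation. The sum of $a'D$ over all groups is at
most $4N$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Write $Y=\prod_{P\in\F}Y_P$, and assume that $Y$ is nonempty.

\emph{Part 1.} At most three fragments have positions, and the list of any
other fragment has one element. Among those with positions, choose $P$ with
$|Y_P|$ largest. Use $Y_P$ as the columns and the tuples from the other lists
as the rows. There are at most $Q$ columns and at most $|Y|^{2/3}$ rows. By
Lemma~\ref{lem:identity}, there is a node $I$ such that one side spells a word
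on $I$ and the other a word on its complement.

To a word on $I$, assign the set of gates with scope $I$ that derive it. To a
word on the complement, assign the set of gates with scope $I$ at which a
partial derivation of it from the output can stop. Each set takes $s^{O(1)}$
time to compute. Every derivation contains $I$, so by~\eqref{eq:factor} an
entry is accepted exactly when its two sets intersect. Apply
Lemma~\ref{lem:sparse} to the incidence matrices, with $m\le s$.

\emph{Part 2.} If there are fewer than five fragments, then $|Y|\le Q^4$ and we
parse each entry separately. So assume there are at least five.

It suffices to list the nonzero values of $d$ on $Y$. To see this, say that two
intervals \emph{cross} if they are neither nested nor disjoint. An interval is
a node of a shape if and only if it crosses no node: if it is not a node, it
crosses a child of the smallest node containing it. Thus $d_\F$ counts the
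derivations in the circuit obtained by deleting all gates whose scope crosses a
member of $\F$. The same procedure therefore computes $d_\F$, whose support is
contained in that of $d$.

\emph{Decomposing the derivations.} Divide $[n]$ into maximal runs of
consecutive positions belonging to the same fragment of $\F$. There are at most
$2f$ runs. Mark the first and last position of each run. In a shape $T$, call a
node \emph{key} if it is a marked leaf, or if both its children contain a
marked position. The inner key nodes are exactly the lowest common ancestors of
consecutive marked leaves. Let $\G(T)$ consist of $[n]$, the key nodes and
their children. It has $O(f)$ members.

If $\G(T)\subseteq T'$, then each inner key node of $T$ has the same children
in $T'$, so it is the lowest common ancestor of the same marked pair. Hence
$\G(T')=\G(T)$. It follows that
\[
d(x)=\sum_{\G}d_\G(x),
\]
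where $\G$ ranges over the distinct families of the form $\G(T)$. There are
$n^{O(1)}$ of these. We find them by extending each family of size $O(f)$ to an
arbitrary shape $T$ and comparing it with $\G(T)$.

Fix $\G=\G(T)$. We claim that each fragment $R$ of $\G$ shares positions with
at most two fragments of $\F$. Each key node forms a component by itself, with
at most one position. Any other component $R$ contains no key node. The holes
of $R$ belong to $\G$ and have parents that are not key, so the holes are key
nodes and contain marked positions. If $R$ had two holes, their lowest common
ancestor would be a key node in $R$. So $R$ has at most one hole, and $J(R)$ is
a union of at most two intervals with no marked position. Each of these
intervals lies within one run, which proves the claim.

\emph{Finding a thin product.} Call two fragments of $\F$ \emph{adjacent} if
some fragment of $\G$ shares positions with both. Place the positions in order
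on a line. The position sets of the fragments of a family form a noncrossing
partition. We can therefore draw the fragments of $\F$ as disjoint stars above
the line, and those of $\G$ as disjoint stars below it. So the bipartite graph
that joins fragments sharing a position is planar. By the claim, each fragment
of $\G$ has at most two neighbors in this graph. Suppressing or deleting these
vertices shows that the adjacency graph on the fragments of $\F$ is planar. It
has no clique of size five. Hence two of the five fragments with the longest
lists, say $P$ and $P'$, are not adjacent.

Fix an element of every list other than $Y_P$ and $Y_{P'}$. In
\[
d_\G(x)=\sum_\lambda\prod_{R\in\G}d_{R,\lambda}(x_R),
\]
no factor depends on both $x_P$ and $x_{P'}$. Put the factors that depend on
$x_P$ into one matrix and all remaining factors into another. This writes
$d_\G$ on $Y_P\times Y_{P'}$ as a product of nonnegative integer matrices. The
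inner dimension is at most $s^{|\G|}=s^{O(1)}$. Each matrix entry has
$O(n\log s)$ bits and is computable in time $s^{O(1)}$.

Apply Lemma~\ref{lem:sparse} for every choice of the fixed elements. Each
nonzero output is an accepted entry of $Y$. If $q$ is the length of the fifth
longest list, the total time for $\G$ is
$\Ot(n^{O(1)}A(Y)+s^{O(1)}|Y|/q)$. Since $|Y|\le Q^4q^{40}$, we have
$|Y|/q\le|Y|^{39/40}Q^{1/10}$. Finally, sort and add the results for the
$n^{O(1)}$ families $\G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var1}]
For $u\in L_P$, write the total mass of the copies of $u$ in the list of $P$ as
$\omega(u)(1+\xi_P(u))$. For an exact list, $\xi_P=0$. For a sampled list,
$\xi_P$ has mean zero and
\[
\E[\xi_P(u)\xi_P(u')]=\frac1Q\Big(\frac{\mathbf 1[u=u']}{\nu_P(u)}-1\Big).
\]
So its covariance matrix is at most $\operatorname{diag}(1/(Q\nu_P(u)))$ in the
positive semidefinite order.

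For $x\in L$, the value $\varphi_\F(x)$ is the probability that the shape of a
uniformly random derivation of $x$ contains $\F$. If it is positive, then
$x_P\in L_P$ for all $P\in\F$. Substitute $\xi_P(x_P)$ for $\xi_P$ in
Lemma~\ref{lem:identity}, average over the derivations of $x$, and sum over $x$
with weights $\omega(x)$. This gives
\[
Z_1-Z=\sum_{(\sigma,\F)\in\Terms}\sigma\sum_{|A|\ge r}E_{\F,A},
\qquad
E_{\F,A}=\sum_x\omega(x)\varphi_\F(x)\prod_{P\in A}\xi_P(x_P),
\]
where $A$ ranges over sets of sampled fragments of $\F$.

Fix $\F$ and $A$. For $u=(u_P)_{P\in A}\in\prod_{P\in A}L_P$, let $\psi(u)$ be
the sum of $\omega(x)\varphi_\F(x)$ over the words $x$ that extend $u$. Then
$\sum_u\psi(u)\le Z$. Every contributing word lies in
$\prod_{P\in\F}L_{P,\lambda}$ for some labeling $\lambda$. For that labeling,
$z_P(u_P)\le\omega(L_{P,\lambda})$ for all $P\in A$. Using $\varphi_\F\le1$
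and~\eqref{eq:factor}, we get
\begin{equation}\label{eq:psi}
\frac{\psi(u)}{\omega(u)}\prod_{P\in A}z_P(u_P)
\le\sum_\lambda\prod_{P\in\F}\omega(L_{P,\lambda})\le s^fZ .
\end{equation}
The lists of distinct fragments are independent, and tensor products of
positive semidefinite matrices preserve the semidefinite order. Together with
Lemma~\ref{lem:sampler} and~\eqref{eq:psi}, this yields
\[
\E[E_{\F,A}^2]
\le\sum_u\psi(u)^2\prod_{P\in A}\frac1{Q\nu_P(u_P)}
\le\Big(\frac\kappa Q\Big)^{|A|}\sum_u\frac{\psi(u)^2}{\omega(u)}
\prod_{P\in A}z_P(u_P)
\le\Big(\frac\kappa Q\Big)^{r}s^fZ^2 .
\]
There are at most $\tau2^f$ choices of a term and a set $A$. By the triangle
inequality in $L^2$ and the choice of $Q$,
\[
\sqrt{\E[(Z_1-Z)^2]}\le\tau2^fs^{f/2}(\kappa/Q)^{r/2}Z\le\eps Z/40 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var2}]
We start with two observations about a fixed term.

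First, its lists are independent, and each word $u$ has expected total mass at
most $\omega(u)$ in a list. So the expected total mass of the term's accepted
entries is at most $Z$. In particular, $\E[S_\F]\le Z$.

Second, discarded blocks contribute nothing to $S_\F$. Suppose the term has
$t'$ sampled lists and a block $B$ contains an entry with $\varphi_\F>0$,
spelling the word $x$. By~\eqref{eq:factor}, $\prod_Pz_P(x_P)\le Z$. An element
$u$ has mass at most $\kappa z_P(u)/Q$ in a sampled list, and at most $z_P(u)$
in an exact list. Hence $M\le2^f(\kappa/Q)^{t'}Z$. Also
$|B|\le Q^{t'}s^{f-t'}$. Since $s\le\kappa$, we get
$M|B|\le(2\kappa)^fZ\le2(2\kappa)^f\tilde Z$, so $B$ is retained.

\emph{Part 1.} Condition on the lists. For a list element $a$, let $X_i(a)$ be
$2^i$ if its hash value begins with $i$ zeros, and $0$ otherwise. The sequence
$X_0=1,X_1,\dots$ is a martingale with $\E[X_i^2]=2^i$. So the differences
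$\Delta_i=X_i-X_{i+1}$ have mean zero, are orthogonal, and satisfy
$\E[\Delta_i^2]=2^i$.

Let $e=(e_1,\dots,e_t)$ be an entry of a retained block $B$. Apply the linear
map $y^\ell\mapsto\prod_jX_{\ell_j}(e_j)$ to~\eqref{eq:smolyak}. This shows
that, in $Z_2$, the contribution $\sigma\,\mass(e)\varphi_\F(e)$ of $e$ is
multiplied by
\[
H(e)=\sum_\ell b_{B,\ell}\prod_jX_{\ell_j}(e_j)
=1-\sum_{|\ell|<K}\prod_j\Delta_{\ell_j}(e_j).
\]
Thus $\E[H(e)]=1$. Two distinct entries of the term differ in some list. The
hash values of those two elements are independent, and the lists are hashed
independently. So the two multipliers are uncorrelated, whether or not the
entries lie in the same block. Different terms use independent hash functions.

If $K=0$, then $H(e)=1$. If $K>0$, then
\[
\operatorname{Var}H(e)=\sum_{|\ell|<K}2^{|\ell|}\le K_*^{\,f}2^{K-1},
\]
and $2^{K-1}\mass(e)\le2^{K-1}M<\theta$ by the minimality of $K$. As
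$\varphi_\F\le1$, the term contributes at most $\theta K_*^{\,f}S_\F$ to the
conditional variance of $Z_2$. Taking the expectation over the lists gives
\[
\E[(Z_2-Z_1)^2]\le\tau\theta K_*^{\,f}Z\le\eps^2Z^2/1600 .
\]

\emph{Part 2.} All masses lie between $1/Q$ and $2^{O(s)}$. So each list has
$O(s+\log Q)$ classes, and there are $\Ot(s^{O(1)})$ cells. A cell of $B$
contains each entry of $B$ with probability at most
$2^{-K}\le\max\{1/|B|,\,M/\theta\}$. Its expected size is therefore at most
$1+M|B|/\theta$, which is $\Ot(s^{O(1)}\eps^{-2})$ because $B$ is retained.

\emph{Part 3.} Let $m_B$ be the total mass of the accepted entries of $B$.
There are at most $2^fm_B/M$ such entries. Given the lists, a cell of $B$
therefore has at most $1+2^fm_B/\theta$ accepted entries in expectation. Each
block has at most $(K_*+f)^f$ cells, and $\E[\sum_Bm_B]\le Z$ for each term.
The total is $\Ot(s^{O(1)}+\tau Z/\theta)=\Ot(s^{O(1)}+\tau^2\eps^{-2})$.
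\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Consider one run with a successful setup. By Lemmas~\ref{lem:var1}
and~\ref{lem:var2}, $\E[(Z_2-Z)^2]\le(\eps Z/20)^2$. Hence
$|Z_2-Z|\le\eps Z/4$ except with probability $0.04$.

The sum~\eqref{eq:Z2} has $(s/\eps)^{O(1)}$ summands. Since $\E[X_i]=1$, the
sum of their absolute values has expectation at most $\tau2^f(K_*+f)^fZ$. By
Markov's inequality, floating-point arithmetic with $O(\log(s/\eps))$ bits
introduces an error of at most $\eps Z/4$, except with probability $0.01$.

The setup fails with probability at most $0.01$. After a successful setup, the
time limit is exceeded with probability at most $0.01$. So with probability at
least $0.93$ the run returns a value within $\eps Z/2$ of $Z$. Such a value lies
in $[Z/(1+\eps),(1+\eps)Z]$. By a Chernoff bound, the median of
$O(\log(2/\delta))$ runs lies in this interval with probability at least
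$1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Consider one run with a successful setup. Building the lists, and the sublists
that describe the cells, takes expected time $\Ot(s^{O(1)}Q)$. For the cells we
combine Lemma~\ref{lem:cell} with parts 2 and 3 of Lemma~\ref{lem:var2}, using
Jensen's inequality for the powers of $|Y|$.

For a structured circuit, $\tau<4n$ and $Q=s^{O(1)}\eps^{-1}$. The expected
time is
\[
\Ot\big(n^2\eps^{-2}+s^{O(1)}\eps^{-4/3}\big).
\]
In general, $\tau=n^{O(1)}$ and $Q=s^{O(1)}\eps^{-1/4}$. The expected time is
\[
\Ot\big(n^{O(1)}\eps^{-2}+s^{O(1)}\eps^{-79/40}\big).
\]
The time limit turns these into worst-case bounds.

Let $C$ be a sufficiently large constant. If $1/\eps\le s^C$, both bounds are
$s^{O(1)}$. Otherwise the second summand of each is at most $\eps^{-2}$, and
$\log(s/\eps)=O(\log(2/\eps))$. Multiplying by the number of runs proves the
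theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ov}]
We follow~\cite{CW}. Let $j=\lfloor c_0\log W/\log m\rfloor$ and $g=2^j$. If
$j<\log m$, then $W^{c_0/\log m}\le2m$, and testing all pairs is fast enough.
So assume $j\ge\log m$.

By~\cite{NN}, we can construct in time $(mg)^{O(1)}$ a multiset
$\Lambda\subseteq\{0,1\}^m$ such that, for every nonzero $z\in\{0,1\}^m$, the
average of $(-1)^{a\cdot z}$ over $a\in\Lambda$ has absolute value at most
$1/(4g^2)$. Split each list into $O(W/g)$ groups of at most $g$ sets, and
identify sets with their incidence vectors. For a group $G$ from the first list
and a group $G'$ from the second, put
\[
N(G,G')=\sum_{u\in G}\sum_{v\in G'}\sum_{a\in\Lambda}
\big(a\cdot(u\wedge v)\bmod2\big).
\]
The number of disjoint pairs in $G\times G'$ is the integer nearest to
$|G||G'|-2N(G,G')/|\Lambda|$. Moreover, $0\le N(G,G')<2^p$ for some $p=O(j)$.

By~\cite{BT}, there is an explicit integer polynomial $F$ of degree $2p-1$ such
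that $F(y)\equiv(y\bmod2)\pmod{2^p}$ for all integers $y$. Expand
$\sum_{a\in\Lambda}F(a\cdot z)$ as a multilinear polynomial
$\sum_Sc_S\prod_{i\in S}z_i$ on $\{0,1\}^m$. It has at most
$(m+1)^{2p}=W^{O(c_0)}$ monomials and can be computed in time $W^{O(c_0)}$.
Then
\[
N(G,G')\equiv\sum_Sc_S\,\big|\{u\in G:S\subseteq u\}\big|\,
\big|\{v\in G':S\subseteq v\}\big|\pmod{2^p}.
\]
Over all pairs of groups, this is one matrix product with $O(\log W)$-bit
entries. For small enough $c_0$, Fact~\ref{fact:mm} applies, and building and
multiplying the matrices takes time $\Ot(W^2/g^2)$. This is within the stated
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We change only the evaluation of a cell $Y$. As in part 1 of
Lemma~\ref{lem:cell}, arrange $Y$ in at most $|Y|^{2/3}$ rows and at most $Q$
columns, each with a subset of $[s]$. We need the sum of (row mass)
$\times$ (column mass) over the pairs whose sets intersect.

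Round the row and column masses to $O(\log(s/\eps))$ significant bits. The
rounding bound in the proof of Theorem~\ref{thm:correct} covers this error.
Write each rounded mass as a sum of distinct powers of two. Only
$O(s+\log(1/\eps))$ different exponents occur.

Let $W=\lceil\eps^{-1/3}\rceil$, and cut the cell into tiles with at most $W$
rows and $W$ columns. For each tile and each pair of exponents, take the rows
and columns whose masses contain the respective powers of two, and count the
intersecting pairs by Lemma~\ref{lem:ov}. These counts give the required sum.
Including the incomplete tiles, the time for the cell is
\[
\Ot\Big(s^{O(1)}\big(|Y|\,W^{-c_0/\log s}+(|Y|^{2/3}+Q)W+W^2\big)\Big).
\]
By part 2 of Lemma~\ref{lem:var2}, the expected time of a run is
\[
\Ot\big(s^{O(1)}(\eps^{-2+c_0/(3\log s)}+\eps^{-5/3})\big),
\]
and the first summand dominates. Put $c=c_0/6$. For every constant $C$, we have
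$\log^C(2/\eps)=O\big((\log s)^C\eps^{-c/\log s}\big)$. So the expected time is
$s^{O(1)}\eps^{-2+c/\log s}$. A time limit and a median, as before, complete
the proof.
\end{proof}

\end{document}
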